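# Approximating the Nondominated Set of a Multiobjective Linear Programme to a Given Distance with an Optimal Number of Scalarisations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao and Ehrgott showed that an approximate form of Benson's algorithm yields an inner approximation whose nondominated points are weakly $\varepsilon$-nondominated. Such points can be far from the true nondominated set, however small $\varepsilon$ is. We consider a fixed number $p$ of objectives with values in $[0,1]$ and construct an inner approximation of accuracy $\varepsilon$ in which every nondominated point is within $\varepsilon$, in each objective, of a true nondominated point. Conversely, its nondominated set comes within $\varepsilon$ of every point that is optimal for normalised weights of at least a given $\omega$. The algorithm solves
$$O\big(\varepsilon^{-(p-1)/2}+\varepsilon^{-(p-5/2)}+(\varepsilon\omega)^{-(p-2)/2}\big)$$
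linear programmes. We prove that this order is optimal in the worst case among algorithms that access the problem through scalarisations in objective space. For fixed $\omega$ the stronger guarantee thus needs the same order of scalarisations as an ordinary inner approximation exactly when $p\leqq4$.

**Keywords:** Multiobjective linear programming, inner approximation, nondominated set, $\varepsilon$-efficient solution, oracle complexity.

## 1 Outline

Section 2 recalls the theorem of Shao and Ehrgott (2007) and later work, shows by an example what these results leave open, and defines the stronger kind of approximation that we want. Section 3 gives an algorithm that computes it and bounds the number of linear programmes solved (Theorem 2). Section 4 proves a matching lower bound for algorithms that work with scalarisations in objective space (Theorem 3). Section 5 specialises the result to the radiotherapy model with three objectives, and Section 6 concludes.

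## 2 Multiobjective Linear Programming and Inner Approximation

We study the multiobjective linear programme (MOLP)
$$\min\{Cx : x\in X\},\tag{1}$$
where $X\subset\mathbb R^n$ is a nonempty polytope and $C\in\mathbb R^{p\times n}$. Let $Y=\{Cx:x\in X\}$. After a translation and a common scaling of the objectives we may assume $Y\subseteq[0,1]^p$. The number $p\geqq2$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $p$ only.

The relations $\leqq$ and $<$ between vectors are componentwise, and $y\leq y'$ means $y\leqq y'$ and $y\ne y'$. We write $e=(1,\dots,1)$, $e_k$ for the unit vectors, and $\|\cdot\|$ for the maximum norm.

**Definition 1** *Let $Z\subseteq\mathbb R^p$. The nondominated set $Z_N$ consists of all $z\in Z$ for which no $y\in Z$ satisfies $y\leq z$. Following Loridan (1984), a point $q$ is $\varepsilon$-nondominated for $Z$ if no $y\in Z$ satisfies $y\leq q-\varepsilon e$, and weakly $\varepsilon$-nondominated if no $y\in Z$ satisfies $y<q-\varepsilon e$.*

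Let $\Lambda=\{w\in\mathbb R^p:w\geqq0,\ \langle e,w\rangle=1\}$. We denote the smallest component of $w$ by $\mu(w)$ and the second smallest, counting multiplicity, by $\mu_2(w)$. For $0\leqq\gamma\leqq1/p$ put
$$\Lambda_\gamma=\{w\in\Lambda:\mu(w)\geqq\gamma\},\qquad \partial\Lambda_\gamma=\{w\in\Lambda:\mu(w)=\gamma\}.$$

For a compact convex set $Z$ let $h_Z(w)=\min\{\langle w,z\rangle:z\in Z\}$. This function is concave. By the separation theorem,
$$y\in Z+\mathbb R^p_\geqq\iff\langle w,y\rangle\geqq h_Z(w)\ \text{ for all }w\in\Lambda.\tag{2}$$

For $0<\omega\leqq1/p$ let
$$Y_N(\omega)=\{y\in Y:\langle w,y\rangle=h_Y(w)\text{ for some }w\in\Lambda_\omega\}.$$
Then $Y_N(\omega)\subseteq Y_N$. The set $Y_N$ is a finite union of faces of $Y$, each optimal for a positive weight vector (Isermann, 1974). Hence $Y_N(\omega)=Y_N$ once $\omega$ is small enough, where the threshold depends on $Y$.

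### 2.1 Known Guarantees

Benson (1998) solves (1) by cutting down an outer approximation of the set $Y'$, which is $Y+\mathbb R^p_\geqq$ truncated by upper bounds. Shao and Ehrgott stop cutting at vertices that are within $\varepsilon$ of an associated boundary point of $Y'$. The boundary points span an inner approximation $Y'^i$.

**Theorem 1 (Shao and Ehrgott (2007), Theorem 5)** *Every nondominated point of $Y'^i$ is weakly $\varepsilon$-nondominated for $Y'$.*

Ehrgott *et al.* (2011) and Löhne *et al.* (2014) extend the method to convex problems. Löhne *et al.* (2021) give tight bounds on the resulting Hausdorff distance to $Y+\mathbb R^p_\geqq$. For a variant based on Euclidean norm minimisation, Ararat *et al.* (2024) prove an error of $O(k^{-2/(p-1)})$ after $k$ iterations, which is the optimal order. Alshahrani (2026) obtains this rate for a wider class of norms. Sandwich algorithms (Rennen *et al.*, 2011; Bokrantz and Forsgren, 2013) also measure their error by dominance, and Warnow (2026) compares many such measures.

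These results control the distance to $Y+\mathbb R^p_\geqq$. They do not control the distance to $Y_N$, which is unstable under small changes of $Y$ (Lotov *et al.*, 2004).

**Example 1** *Let $0<\eta<1/4$ and let $Y$ be the convex hull of*
$$y^1=(0,1,1),\quad y^2=(1,0,1),\quad y^3=(\tfrac12+\eta,\tfrac12+\eta,0),\quad y^4=(\tfrac12-\eta,\tfrac12-\eta,\eta).$$
*The points $y^1,y^2,y^3$ are the unique minimisers of the three objectives, so they are nondominated. The inner approximation $Q=\operatorname{conv}\{y^1,y^2,y^3\}+\mathbb R^3_\geqq$ contains $Y+2\eta e$. Hence all points of $Q_N$ are weakly $2\eta$-nondominated. One of them is $q=(y^1+y^2)/2=(\frac12,\frac12,1)$.*

*Since $y^4\leq q$, no point of $Y_N$ is a convex combination that uses both $y^1$ and $y^2$. Every $y\in Y_N$ therefore satisfies $y_3\leqq|y_1-y_2|+\eta$. This gives $1-\|y-q\|\leqq2\|y-q\|+\eta$, so $\|y-q\|>1/4$ for all $y\in Y_N$, whatever the value of $\eta$.*

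The opposite distance is not controlled either. Shao and Ehrgott (2007, Example 3) point out that parts of $Y_N$ can lie more than the tolerance away from their approximation of it.

Several approaches address these difficulties. Finite representations of $Y_N$ (Sayın, 2000; Shao and Ehrgott, 2016) give up the interpolation between computed points. Bokrantz and Miettinen (2015) repair interpolated points one at a time by further optimisation. Serna *et al.* (2009) enlarge the ordering cone so as to bound the trade-offs. The last idea gives a distance bound if one uses weights in $\Lambda_\varepsilon$ and a tolerance of order $\varepsilon^2$. With the rate above, this takes $O(\varepsilon^{-(p-1)})$ iterations. We are not aware of earlier sharp bounds for polyhedral approximations whose whole nondominated set is close to $Y_N$.

### 2.2 Faithful Approximations

**Definition 2** *A polyhedron $Q$ with $Q=Q+\mathbb R^p_\geqq$ is an $\varepsilon$-faithful approximation of $Y$ if*

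- **(Q1)** $Y+\varepsilon e\subseteq Q\subseteq Y+\mathbb R^p_\geqq$;
- **(Q2)** *for every $q\in Q_N$ there is $\hat y\in Y_N$ with $\hat y\leqq q\leqq\hat y+\varepsilon e$.*

*It is $(\varepsilon,\omega)$-faithful if in addition*

- **(Q3)** *for every $\hat y\in Y_N(\omega)$ there is $q\in Q_N$ with $\hat y\leqq q\leqq\hat y+\varepsilon e$.*

Condition (Q1) is the usual guarantee: $Q$ is an inner and $Q-\varepsilon e$ an outer approximation. It already implies the conclusion of Theorem 1. Condition (Q2) excludes Example 1. It also makes every $q\in Q_N$ $\varepsilon$-nondominated for $Y$ and $Y'$, because $y\leq q-\varepsilon e$ would give $y\leq\hat y$. If $Y_N(\omega)=Y_N$, then (Q2) and (Q3) bound the Hausdorff distance between $Q_N$ and $Y_N$ by $\varepsilon$.

We shall show that the cost of an $(\varepsilon,\omega)$-faithful approximation has the order
$$N(\varepsilon,\omega)=\varepsilon^{-(p-1)/2}+\varepsilon^{-(p-5/2)}+(\varepsilon\omega)^{-(p-2)/2}.$$

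## 3 An Algorithm for Faithful Approximation

The algorithm computes feasible points to accuracy of order $\varepsilon$ for all weights. It uses higher accuracy only on the boundaries of two simplices of weights. These boundaries have dimension $p-2$, which is where the saving comes from. It then assembles $Q$ so that the coarse information cannot create false nondominated faces.

### 3.1 Sampling a Box of Weights

A *box* is a set
$$B=\{w\in\mathbb R^p:\langle e,w\rangle=1,\ l_k\leqq w_k\leqq l_k+b_k\text{ for }k\ne k_0\}$$
with a chosen index $k_0$ and side lengths $b_k\geqq0$. Let $w^B\in B$ be the point with $w^B_k=l_k$ for $k\neq k_0$. Let $J=\{k\ne k_0:b_k>0\}$ and $c_k(y)=y_k-y_{k_0}$.

Let $\pi_m$ be the piecewise linear function that interpolates $t^2$ at the multiples of $1/m$. It is convex, and $0\leqq\pi_m(t)-t^2\leqq1/(4m^2)$.

To *sample $B$ with accuracy $\eta>0$*, set $m_k=\lceil(pb_k/\eta)^{1/2}\rceil$ for $k\in J$ and solve
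$$\min\Big\{\langle w^B,Cx\rangle+\sum_{k\in J}b_k\,\pi_{m_k}\big(c_k(Cx)-v_k\big):x\in X\Big\}\tag{3}$$
for every vector $v$ whose components $v_k\in[-2,1]$ are multiples of $1/m_k$. There are $\prod_{k\in J}(3m_k+1)$ such problems. The argument of $\pi_{m_k}$ lies in $[-2,3]$, so (3) is an LP with one extra variable and $5m_k$ extra constraints for each $k\in J$.

This procedure is a weighted, linear programming form of the nearest point construction of Dudley (1974) and Bronshteyn and Ivanov (1975).

**Lemma 1** *For every $w\in B$, one of the computed solutions $x$ satisfies $\langle w,Cx\rangle\leqq h_Y(w)+\eta$.*

**Proof:** Put $\theta_k=w_k-l_k\in[0,b_k]$, so that $\langle w,y\rangle=\langle w^B,y\rangle+\sum_{k\in J}\theta_kc_k(y)$. Let $y^*$ minimise $\langle w,\cdot\rangle$ on $Y$. Since $c_k(y^*)-\theta_k/(2b_k)\in[-3/2,1]$, we can choose $v$ such that $s_k=v_k+\theta_k/(2b_k)$ satisfies $|c_k(y^*)-s_k|\leqq1/(2m_k)$.

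The function $b_k(t-v_k)^2$ differs from $\theta_kt+b_k(t-s_k)^2$ by a constant. Up to a constant, the objective of (3) at $y=Cx$ is therefore
$$\langle w,y\rangle+\sum_{k\in J}b_k(c_k(y)-s_k)^2$$
plus a term between $0$ and $\sum_{k\in J} b_k/(4m_k^2)$. Comparing an optimal $y$ with $y^*$ gives
$$\langle w,y\rangle\leqq\langle w,y^*\rangle+\sum_{k\in J}\frac{b_k}{2m_k^2}\leqq h_Y(w)+\eta.\qquad\square$$

### 3.2 The Algorithm

Let $0<\varepsilon\leqq1$ and $0<\omega\leqq1/p$. Define
$$\delta=\frac{\varepsilon}{2p+6},\qquad\alpha=\min\Big\{\delta,\frac\omega4\Big\},\qquad\beta=\frac\omega2,\qquad T=(1-p\alpha)I+\alpha ee^T.$$
The matrix $T$ is a standard device for bounding trade-offs (see Kaliszewski, 1994). It is symmetric, nonnegative and invertible, with $Te=e$ and $T\Lambda=\Lambda_\alpha$. Moreover,
$$\|Ty\|\leqq\|y\|\ \text{ for }y\in\mathbb R^p,\qquad\|Ty-y\|\leqq(p-1)\delta\ \text{ for }y\in[0,1]^p.\tag{4}$$

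In the boxes below, $k_0$ is any index different from $i$ and $j$. Every other component that is not mentioned ranges over $[0,1]$.

**Algorithm 1 (Faithful inner approximation)**

**Step 1.** Sample the box with no further restrictions with accuracy $\delta$.

**Step 2.** For each $i$, sample the box $w_i=\beta$ with accuracy $\delta\beta$.

**Step 3.** If $p\geqq3$, then for all $i\ne j$ and all $a\in\{\alpha,2\alpha,4\alpha,\dots\}$ with $a\leqq1$, sample the box $w_i=\alpha$, $a\leqq w_j\leqq2a$ with accuracy $\delta a$. If $p=2$, solve the two weighted sum problems with weights in $\partial\Lambda_\alpha$.

**Step 4.** Let $P\subseteq Y$ be the convex hull of the images of all computed solutions. Let $S$ be the set of all $y\in\mathbb R^p$ with
$$\begin{aligned}
\langle w,y\rangle&\geqq h_P(w)-2\delta&&\text{for }w\in\Lambda_\alpha,\\
\langle w,y\rangle&\geqq h_P(w)&&\text{for }w\in\Lambda_\beta,\\
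\langle w,y\rangle&\geqq h_P(w)&&\text{for }w\in\partial\Lambda_\alpha.
\end{aligned}\tag{5}$$
Return $Q=TS+\frac\varepsilon2e$.

Each of the three sets of weights in (5) is a finite union of polytopes on which $h_P$ is linear. Only the vertices of these polytopes are needed, so $S$ is defined by a finite subsystem of (5). In the variable $Ty$, the constraint with weight $w$ has the normal
$$T^{-1}w=\frac{w-\alpha e}{1-p\alpha}\geqq0.\tag{6}$$
Hence $Q$ is a polyhedron with $Q=Q+\mathbb R^p_\geqq$. It is bounded below, as the weights $w=Te_k$ show.

Step 4 needs no further access to $X$. By (2), the first line of (5) says that $Tz\leqq Ty+2\delta e$ for some $z\in P$. The second line has the same form, without $2\delta e$ and with $\beta$ in place of $\alpha$ in $T$. The third says that for each $i$ there is $z\in P$ with $(Tz)_k\leqq(Ty)_k$ for all $k\ne i$. Thus $Q$ is described by $p+2$ convex combinations of the computed points and $O(p^2)$ further linear constraints.

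**Proposition 1** *Algorithm 1 solves $O(N(\varepsilon,\omega))$ LPs, and the nonnegative function $h_P-h_Y$ satisfies*
$$h_P(w)-h_Y(w)\leqq\begin{cases}\delta&\text{for }w\in\Lambda,\\ \delta\beta&\text{for }w\in\partial\Lambda_\beta,\\ \delta\mu_2(w)&\text{for }w\in\partial\Lambda_\alpha.\end{cases}\tag{7}$$

**Proof:** The first two bounds follow from Lemma 1. For the third, let $p\geqq3$ and choose $i\ne j$ with $w_i=\alpha$ and $w_j=\mu_2(w)$. Then $w$ lies in a box of Step 3 with $a\leqq w_j$, and Lemma 1 applies. For $p=2$ the error on $\partial\Lambda_\alpha$ is zero.

Step 1 solves $O(\delta^{-(p-1)/2})$ LPs and Step 2 solves $O((\delta\beta)^{-(p-2)/2})$. For $p\geqq3$, a box of Step 3 has $m_j=O(\delta^{-1/2})$ and $p-3$ further indices with $m_k=O((\delta a)^{-1/2})$. The total for Step 3 is
$$O\Big(\delta^{-1/2}\sum_a(\delta a)^{-(p-3)/2}\Big).$$

For $p\geqq4$ the sum is geometric, and the total is $O(\delta^{-1/2}(\delta\alpha)^{-(p-3)/2})$. This is $O(\delta^{-(p-5/2)})$ if $\alpha=\delta$, and $O((\delta\omega)^{-(p-2)/2})$ if $\alpha=\omega/4$.

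For $p=3$ the total is $O(\delta^{-1/2}\log(2/\alpha))$. This is $O((\delta\alpha)^{-1/2})$, hence $O(\delta^{-1}+(\delta\omega)^{-1/2})$. $\square$

### 3.3 Distance to the Nondominated Set

For $y\in\mathbb R^p$ define the concave functions
$$G_y(w)=h_P(w)-\langle w,y\rangle,\qquad H_y(w)=h_Y(w)-\langle w,y\rangle.$$
Then $G_y-H_y=h_P-h_Y\geqq0$. The next lemma turns information about such functions into an exactly optimal point nearby. It is a perturbation argument in the spirit of Brøndsted and Rockafellar (1965).

**Lemma 2** *Let $Z$ be compact and convex, $y\in\mathbb R^p$ and $0\leqq\gamma<1/p$. Put*
$$\Phi(w)=h_Z(w)-\langle w,y\rangle+3\delta\mu(w),\qquad\tau=\max_\Lambda\Phi.$$
*Suppose that $\Phi(w^+)>\max_{\partial\Lambda_\gamma}\Phi$ for some $w^+\in\Lambda_\gamma$. Then there are $w^*\in\Lambda$ with $\mu(w^*)>\gamma$, a minimiser $z$ of $\langle w^*,\cdot\rangle$ on $Z$, and $\xi\in\Lambda$ such that $y+\tau e=z+3\delta\xi$.*

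**Proof:** Let $w^*$ maximise $\Phi$ on $\Lambda_\gamma$. By assumption $\mu(w^*)>\gamma$. Since $\Phi$ is concave, $w^*$ also maximises $\Phi$ on $\Lambda$.

We have $h_Z+3\delta\mu=h_{Z+3\delta\Lambda}$. Hence $\langle w,y+\tau e\rangle\geqq h_{Z+3\delta\Lambda}(w)$ on $\Lambda$, with equality at $w^*$. By (2), $y+\tau e=z+3\delta\xi+s$ with $z\in Z$, $\xi\in\Lambda$ and $s\geqq0$. Equality at the positive vector $w^*$ forces $s=0$ and $\langle w^*,z\rangle=h_Z(w^*)$. $\square$

**Proposition 2** *Let $Ty\in(TS)_N$. Then there is $\hat y\in Y_N$ with $\|y-\hat y\|\leqq4\delta$. Moreover, $y+te\in P$ for some $t\in[0,2\delta]$.*

**Proof:** No component of $Ty$ can be decreased within $TS$. By (6), for each $k$ some constraint of the finite system is active at $y$ and has a weight $w^k$ with $w^k_k>\alpha$. Each $G_y(w^k)$ equals $0$ or $2\delta$. The mean $w^\circ$ of $w^1,\dots,w^p$ therefore satisfies $\mu(w^\circ)>\alpha$ and $G_y(w^\circ)\geqq0$.

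Let $w\in\Lambda\setminus\Lambda_\alpha$. Some point $w'=(1-s)w^\circ+sw$ with $0<s<1$ lies in $\partial\Lambda_\alpha$. The third line of (5) and concavity give $0\geqq G_y(w')\geqq sG_y(w)$. Together with the first line of (5), this shows
$$G_y\leqq0\ \text{ on }\partial\Lambda_0,\qquad G_y\leqq2\delta\ \text{ on }\Lambda.\tag{8}$$

Put $t=\max_\Lambda G_y\in[0,2\delta]$. The maximum is attained at a positive weight: by (8) if $t>0$, and at $w^\circ$ if $t=0$. By (2), $y+te=z+s'$ with $z\in P$ and $s'\geqq0$. Equality at a positive weight forces $s'=0$. This proves the second claim.

Now let $\Phi=H_y+3\delta\mu$, and let $w^0$ maximise $H_y$ on $\partial\Lambda_0$. Then $M=H_y(w^0)$ is also the maximum of $\Phi$ on $\partial\Lambda_0$, and $M\leqq0$ by (8). We find $w^+\in\Lambda$ with $\Phi(w^+)>M$ by distinguishing the lines of (5) from which the $w^k$ come.

*Case 1: some $w^k$ comes from the first line.* Then $G_y(w^k)=2\delta$. By (7), $\Phi(w^k)\geqq\delta>M$.

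*Case 2: some $w^k$ comes from the second line.* Then $G_y(w^k)=0\geqq M$, and also $G_y(w^0)\geqq M$. The segment from $w^0$ to $w^k$ contains a point $w^+\in\partial\Lambda_\beta$, and $G_y(w^+)\geqq M$ by concavity. By (7), $\Phi(w^+)\geqq M-\delta\beta+3\delta\beta>M$.

*Case 3: all $w^k$ come from the third line.* Then $w^k\in\partial\Lambda_\alpha$ and $G_y(w^k)=0$ for all $k$.

We claim that some $w^+\in\operatorname{conv}\{w^1,\dots,w^p\}$ has two equal smallest components. Otherwise the index of the smallest component would be locally constant on this connected set. It would then be a constant $k$, which contradicts $w^k_k>\alpha=\mu(w^k)$.

Write $w^+=\sum_k\lambda_kw^k$ as a convex combination, and let $w^+_i=w^+_j=\mu(w^+)$ with $i\neq j$. Since $\mu_2(w^k)\leqq w^k_i+w^k_j$, concavity and (7) give
$$H_y(w^+)\geqq\sum_k\lambda_kH_y(w^k)\geqq-\delta\sum_k\lambda_k(w^k_i+w^k_j)=-2\delta\mu(w^+).$$
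Thus $\Phi(w^+)\geqq\delta\mu(w^+)>0\geqq M$.

In each case Lemma 2 applies with $Z=Y$ and $\gamma=0$. It gives $y+\tau e=\hat y+3\delta\xi$, where $\hat y$ is optimal for a positive weight and so belongs to $Y_N$. We have $\tau\geqq H_y(w^1)\geqq-\delta$ by (7), and $\tau\leqq2\delta+3\delta/p\leqq4\delta$ by (8). Hence $\|y-\hat y\|\leqq4\delta$. $\square$

**Proposition 3** *For every $\hat y\in Y_N(\omega)$ there is $y\in P$ with $Ty\in(TS)_N$ and $\|y-\hat y\|\leqq3\delta$.*

**Proof:** We have $H_{\hat y}\leqq0$ on $\Lambda$, with equality at some $w^1\in\Lambda_{2\beta}$. Let $\Phi=G_{\hat y}+3\delta\mu$. Let $w^0$ maximise $H_{\hat y}$ on $\partial\Lambda_\beta$, with value $M\leqq0$. By (7), $\Phi\leqq M+4\delta\beta$ on $\partial\Lambda_\beta$.

The segment from $w^0$ to $w^1$ contains a point $w^+$ with $\mu(w^+)=2\beta$. By concavity $H_{\hat y}(w^+)\geqq M$, so $\Phi(w^+)\geqq M+6\delta\beta$.

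Lemma 2 with $Z=P$ and $\gamma=\beta$ now gives $\hat y+\tau e=y+3\delta\xi$, where $y\in P$ is optimal in $P$ for a weight $w^*$ with $\mu(w^*)>\beta$. Here $0\leqq\tau\leqq\delta+3\delta/p\leqq3\delta$, so $\|y-\hat y\|\leqq3\delta$.

Finally, $P\subseteq S$, and by the second line of (5) the point $y$ minimises $\langle w^*,\cdot\rangle$ on $S$. Thus $Ty$ minimises $\langle T^{-1}w^*,\cdot\rangle$ on $TS$. Since $\beta>\alpha$, (6) gives $T^{-1}w^*>0$, and so $Ty\in(TS)_N$. $\square$

These propositions give the main result.

**Theorem 2** *Let $Y\subseteq[0,1]^p$, $0<\varepsilon\leqq1$ and $0<\omega\leqq1/p$. Algorithm 1 solves $O(N(\varepsilon,\omega))$ LPs and returns an $(\varepsilon,\omega)$-faithful approximation $Q$ of $Y$. For each $q\in Q_N$ there is a convex combination $x\in X$ of the computed solutions with $Cx\leqq q\leqq Cx+\varepsilon e$, and $Cx$ is within distance $\varepsilon$ of $Y_N$.*

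*In particular, the choice $\omega=1/p$ gives an $\varepsilon$-faithful approximation with $O(\varepsilon^{-\kappa})$ LPs, where*
$$\kappa=\max\Big\{\frac{p-1}2,\ p-\frac52\Big\}.$$

**Proof:** The number of LPs is bounded in Proposition 1. Recall that $\varepsilon/2=(p+3)\delta$.

Let $q=Ty+\frac\varepsilon2e\in Q_N$, and take $\hat y$ and $t$ from Proposition 2. By (4),
$$\|Ty-\hat y\|\leqq\|T(y-\hat y)\|+\|T\hat y-\hat y\|\leqq(p+3)\delta=\varepsilon/2.$$
This is (Q2). The point $z=y+te\in P$ equals $Cx$ for a convex combination $x$ of the computed solutions, and
$$\|Ty-z\|=\|Tz-z-te\|\leqq(p+1)\delta\leqq\varepsilon/2.$$
Hence $Cx$ and $\hat y$ both lie between $q-\varepsilon e$ and $q$, which proves the statements on $x$.

For $\hat y\in Y_N(\omega)$, Proposition 3 and (4) give $Ty\in(TS)_N$ with $\|Ty-\hat y\|\leqq(p+2)\delta$. This yields (Q3).

Since $Q$ is closed and bounded below, $Q\subseteq Q_N+\mathbb R^p_\geqq$. By (Q2), $Q\subseteq Y+\mathbb R^p_\geqq$. If $y\in Y$, then $y+\delta e\in S$ by (7), and
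$$T(y+\delta e)+\tfrac\varepsilon2e\leqq y+(2p+3)\delta e\leqq y+\varepsilon e.$$
Thus $y+\varepsilon e\in Q$, and (Q1) holds. $\square$

## 4 Lower Bounds

### 4.1 Algorithms in Objective Space

An *objective space algorithm* knows $p$, $\varepsilon$, $\omega$ and that $Y\subseteq[0,1]^p$. It learns about $Y$ only through queries. A query is any function $\chi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ that attains its minimum on $Y$. The reply is one minimiser and a certificate of optimality. The certificate is a finite system of linear inequalities, valid for $Y$, on whose solution set the returned point is still optimal.

Queries may be adaptive and randomised. The algorithm has to succeed whichever correct replies it receives. The model includes weighted sums, Benson's subproblems with their supporting hyperplanes, norm minimisation, and problem (3).

**Lemma 3** *Let $Y^0$ be a polytope and let $Y^g\subseteq Y^0$, $g\in\Gamma$, be finitely many nonempty polytopes such that the sets $Y^0\setminus Y^g$ are pairwise disjoint. Suppose that for no $g$ is there an output that is correct for both $Y^0$ and $Y^g$. Then an algorithm that is correct with probability at least $2/3$ on each of these instances makes at least $|\Gamma|/3$ queries in the worst case.*

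**Proof:** Suppose that it never makes more than $k$ queries. Fix the replies for $Y^0$. A reply whose point lies in $Y^g$ is also correct for $Y^g$, and we use it there.

With the same random choices, the runs on $Y^0$ and $Y^g$ coincide unless the run on $Y^0$ receives a point of $Y^0\setminus Y^g$. By disjointness, this has probability at most $k/|\Gamma|$ for some $g$. For that $g$, the output is correct for both instances with probability at least $1/3-k/|\Gamma|$. This probability is zero, so $k\geqq|\Gamma|/3$. $\square$

### 4.2 Three Families of Instances

We construct instances in $[0,p]^p$. Scaling by $1/p$ changes $\varepsilon$ by a constant factor and leaves $\omega$ unchanged. Throughout, $\varepsilon$ is smaller than a suitable constant depending on $p$.

All three families use the same ingredients. Let $\psi(t)=(1-t)^2$, and let $\psi_m$ be its piecewise linear interpolant on $[0,1]$ at the multiples of $1/m$. Given a dimension $d<p$, coefficients $a_i\in(0,1]$ and integers $m_i\geqq4$, put
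$$f(z)=\sum_{i=1}^da_i\psi_{m_i}(z_i),\qquad z\in[0,1]^d.$$
This function is convex and decreasing, with slopes of absolute value at most $2a_i$ in $z_i$.

Let $\Gamma$ consist of the points $g$ whose components $g_i\in[1/4,1/2]$ are multiples of $1/m_i$. Then $|\Gamma|\geqq\prod_i\lfloor m_i/4\rfloor$. Let $\ell_g$ be the affine function tangent to $\sum_ia_i\psi(z_i)$ at $g$. Its slope in $z_i$ lies in $[-3a_i/2,-a_i]$. We have $f(z)-\ell_g(z)\geqq\sum_ia_i(z_i-g_i)^2$, and
$$f(z)-\ell_g(z)=\sum_i\frac{a_i|z_i-g_i|}{m_i}\qquad\text{if }|z_i-g_i|\leqq\frac1{m_i}\text{ for all }i.\tag{9}$$

We always choose $\eta>0$ with $\eta\leqq a_i/(4m_i^2)$ for all $i$. Every $z$ in
$$E_g=\{z\in[0,1]^d:f(z)<\ell_g(z)+\eta\}$$
then satisfies $|z_i-g_i|<1/(2m_i)$ for all $i$. So the sets $E_g$ are pairwise disjoint. In each family, points of $Y^0\setminus Y^g$ have their first $d$ components in $E_g$, which gives the disjointness required in Lemma 3.

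The first family is the classical construction with disjoint caps (compare Dudley, 1974).

**Proposition 4** *Condition (Q1) requires $\Omega(\varepsilon^{-(p-1)/2})$ queries.*

**Proof:** Take $d=p-1$, $a_i=1$, $\eta=2p\varepsilon$ and $m_i=\lfloor1/(2\sqrt\eta)\rfloor$. Let
$$Y^0=\{(z,r):z\in[0,1]^d,\ f(z)\leqq r\leqq p\},\qquad Y^g=Y^0\cap\{r\geqq\ell_g(z)+\eta\}.$$
If $Q$ satisfies (Q1) for $Y^0$, it contains $(g+\varepsilon e,f(g)+\varepsilon)$. Since
$$\ell_g(g+\varepsilon e)+\eta\geqq f(g)-2d\varepsilon+\eta=f(g)+2\varepsilon,$$
this point violates $r\geqq\ell_g(z)+\eta$. That inequality is valid on $Y^g+\mathbb R^p_\geqq$, so (Q1) fails for $Y^g$. Now apply Lemma 3. $\square$

The second family explains the exponent $p-5/2$. Its nondominated set is a ridge between two faces that are almost parallel. A cut of depth of order $\varepsilon^2$ moves the ridge by more than $\varepsilon$.

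**Proposition 5** *For $p\geqq4$, conditions (Q1) and (Q2) together require $\Omega(\varepsilon^{-(p-5/2)})$ queries.*

**Proof:** Let $\nu=\lfloor(100p\varepsilon)^{-1/2}\rfloor\geqq4$, $a=\nu^{-2}$ and $\eta=a^2/4$. Then $\varepsilon\leqq a/(100p)$. Take $d=p-2$ and write $z=(u,s)$ with $u\in[0,1]^{p-3}$. Use $a_i=1$ and $m_i=\nu^2$ for the components of $u$, and $a_d=a$ and $m_d=\nu$ for $s$. Then $\eta=a_i/(4m_i^2)$ for all $i$, and
$$|\Gamma|=\Omega(\nu^{2p-5})=\Omega(\varepsilon^{-(p-5/2)}).$$
Define
$$\begin{aligned}
Y^0&=\{(u,s,t,r)\in[0,1]^{p-1}\times[0,p]:r\geqq f(u,s),\ r\geqq f(u,t)\},\\
Y^g&=Y^0\cap\{r\geqq\ell_g(u,s)+\eta\}.
\end{aligned}$$
By Lemma 3, it suffices to show that no $Q$ is $\varepsilon$-faithful for both $Y^0$ and $Y^g$. Suppose that $Q$ is, and write $g=(u^g,s^g)$.

We first find a point of $Q_N$ whose first $d$ components are $g$. Let
$$\rho(z)=\min\{r:(z,t,r)\in Q\text{ for some }t\},$$
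with $\rho(z)=+\infty$ if there is no such point. The function $\rho$ is convex and nonincreasing. For $z\in[0,1]^d$ we have $(z,1,f(z))\in Y^0$, and (Q1) for $Y^0$ gives
$$f(z)\leqq\rho(z),\qquad\rho(z+\varepsilon e)\leqq f(z)+\varepsilon.$$
In particular, $\rho(g)$ is finite.

Fix $k\leqq d$, and let $z$ be $g-\varepsilon e$ with its $k$th component replaced by $1$. Then $z+\varepsilon e=g+\lambda e_k$ with $\lambda>0$. As $\psi(g_k)\geqq1/4$, we get
$$\rho(g+\lambda e_k)\leqq f(g)-\frac a4+2(d-1)\varepsilon+\varepsilon<f(g)\leqq\rho(g).$$
By convexity, $\rho(g-\lambda'e_k)>\rho(g)$ for every $\lambda'>0$. By monotonicity, $\rho(z')>\rho(g)$ whenever $z'\leq g$. Choose $t^*$ minimal such that $q=(g,t^*,\rho(g))\in Q$. Then $q\in Q_N$.

In a point of $Y^0$, both $s$ and $t$ can be replaced by $\min\{s,t\}$ without leaving $Y^0$. So $s=t$ on $Y^0_N$, and (Q2) for $Y^0$ gives $|t^*-s^g|\leqq\varepsilon$.

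By (Q2) for $Y^g$, there is $(u,s,t,r)\in Y^g_N$ between $q-\varepsilon e$ and $q$. It satisfies
$$\|u-u^g\|\leqq\varepsilon,\qquad|t-s^g|\leqq2\varepsilon,\qquad|t-s|\leqq2\varepsilon.$$
In particular $t>0$, and (9) applies at $(u,t)$. Using (9) and the slope of $\ell_g$ in its last variable, we obtain
$$\begin{aligned}
f(u,t)&\leqq\ell_g(u,t)+(p-3)a\varepsilon+2a\varepsilon\\
&\leqq\ell_g(u,s)+(p+3)a\varepsilon\\
&<\ell_g(u,s)+\eta\ \leqq\ r.
\end{aligned}$$
Hence $t$ can be decreased slightly without leaving $Y^g$. This contradicts $(u,s,t,r)\in Y^g_N$. $\square$

**Proposition 6** *For $p\geqq3$ and $\omega\leqq1/(2p)$, conditions (Q2) and (Q3) together require $\Omega((\varepsilon\omega)^{-(p-2)/2})$ queries.*

**Proof:** Take $d=p-2$, $a_i=1$, $b=2p\omega\leqq1$, $\eta=2\varepsilon b$ and $m_i=\lfloor1/(2\sqrt\eta)\rfloor$. Let
$$\begin{aligned}
Y^0&=\{(z,t,r):z\in[0,1]^d,\ t\in[0,1],\ f(z)\leqq r\leqq p\},\\
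Y^g&=Y^0\cap\{r+bt\geqq\ell_g(z)+\eta\}.
\end{aligned}$$
The point $(g,2\varepsilon,f(g))$ lies in $Y^g$ and satisfies the added inequality with equality. The normal $(-\nabla\ell_g,b,1)$ has smallest component $b$, and its components sum to at most $2p$. So this point belongs to $Y^g_N(\omega)$.

Condition (Q3) for $Y^g$ therefore requires a point of $Q_N$ with $t\geqq2\varepsilon$. But $t=0$ on $Y^0_N$, so (Q2) for $Y^0$ requires $t\leqq\varepsilon$ on $Q_N$. Now apply Lemma 3. $\square$

**Theorem 3** *For every $p\geqq2$ there is $\varepsilon_p>0$ such that the following holds for $0<\varepsilon\leqq\varepsilon_p$ and $0<\omega\leqq1/p$. An objective space algorithm that, for every polytope $Y\subseteq[0,1]^p$, returns an $(\varepsilon,\omega)$-faithful approximation with probability at least $2/3$ makes $\Omega(N(\varepsilon,\omega))$ queries in the worst case. For $\varepsilon$-faithful approximations the bound is $\Omega(\varepsilon^{-\kappa})$.*

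**Proof:** Combine Propositions 4, 5 and 6. In the cases that Propositions 5 and 6 exclude, the corresponding term of $N(\varepsilon,\omega)$ is $O(\varepsilon^{-(p-1)/2})$. $\square$

The bound does not depend on approximating from inside. Suppose that $Y+\varepsilon e\subseteq Q\subseteq Y-\varepsilon e+\mathbb R^p_\geqq$, and that (Q2) and (Q3) are weakened to $\|q-\hat y\|\leqq\varepsilon$. Then $Q+\varepsilon e$ is $(2\varepsilon,\omega)$-faithful, so Theorem 3 still applies.

Table 1 lists the resulting exponents. The first two rows are sharp. The last row is the upper bound obtained in Section 2.1 from earlier methods.

Table 1: Exponents of $1/\varepsilon$ in the number of scalarisations (first two rows) or iterations (last row).

| $p$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| (Q1) alone | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 |
| (Q1) and (Q2) | 1/2 | 1 | 3/2 | 5/2 | 7/2 | 9/2 |
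| Enlarged cone, tolerance $\varepsilon^2$ | 1 | 2 | 3 | 4 | 5 | 6 |

## 5 Application: Radiotherapy Treatment Planning

The beam intensity model of Shao and Ehrgott (2007) has three objectives. They measure the largest deviations from the prescribed dose in the tumour, the critical organs and the normal tissue. Each is confined by the model to a known interval.

Let $R$ be the greatest length of these intervals, and let $\varepsilon\leqq R/3$ be the tolerance, both in Gray. We apply Theorem 2 to the scaled problem with tolerance $\varepsilon/R$ and $\omega=\varepsilon/R$. It solves $O(R/\varepsilon)$ LPs. This number does not depend on the dose deposition matrix or on the numbers of voxels and bixels.

Every point on the resulting surface $Q_N$ is attained or improved by a convex combination of the stored plans. That plan is within $\varepsilon$ Gray of an efficient plan in all three objectives. Conversely, every plan that is optimal for normalised weights of at least $\varepsilon/R$ is represented on $Q_N$ to within $\varepsilon$ Gray. By Proposition 4, general problems with three objectives already need this order of scalarisations for (Q1) alone.

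## 6 Conclusion

We have strengthened the guarantee of weak $\varepsilon$-nondominance to a bound on the distance from the whole nondominated set of an inner approximation to $Y_N$. We have also bounded the distance back from $Y_N(\omega)$. For fixed $p$ and $Y\subseteq[0,1]^p$, the worst-case number of scalarisations in objective space needed for this is of the exact order $N(\varepsilon,\omega)$. Section 3 does not use that $X$ is polyhedral. Theorem 2 therefore also holds for compact convex $X$, with (3) a convex programme.

Our bounds count scalarisations, and they make no claim about the number of faces of $Q$. The lower bound does not cover algorithms that exploit the constraint matrix directly. The LPs of Algorithm 1 are fixed in advance and can be solved in parallel, but we have not optimised the constants or carried out computational tests. The proofs in Section 3.3 need only the error bounds (7), so an adaptive method that certifies (7) could replace Steps 1 to 3.
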